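# How to Get the Exact Steady State of an Unknown Ergodic Quantum Channel in Nearly $d^2$ Mixing Times, and Why It Cannot Be Done Interruptibly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Propp and Wilson showed how to sample exactly from the steady state of an unknown $n$-state Markov chain within $O(n)$ mixing times. We consider the same problem for an unknown quantum channel on $\mathbb C^d$, assuming only that its steady state is unique. We give an algorithm whose output is exactly that state and whose expected number of calls to the channel is $O(d^2\log^4 d)$ mixing times. The algorithm is told nothing but $d$, and the steady state may have any rank. Only calls are counted; other quantum operations are treated as free and exact. The main tool is Kirchhoff's determinant, turned into an operator on many copies of the channel's output. We also prove that no exact sampler for quantum channels is interruptible, so cycle-popping has no quantum counterpart in that respect. Some channels require $\Omega(d)$ mixing times, and $\Omega(d^2)$ for samplers that probe only with maximally entangled states. The general gap between $d$ and $d^2$ is left open.

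## 1. Introduction

A quantum channel plays the role of a Markov chain for a quantum system. The usual way to prepare its steady state is to apply it many times. As in classical Monte Carlo, one does not know when to stop, and stopping usually leaves some bias. Propp and Wilson [16] removed both difficulties for an arbitrary finite Markov chain given as a black box, using coupling from the past and cycle-popping.

Both methods record transitions and reuse them. A quantum transition cannot be recorded without being disturbed, and there is no preferred basis in which to record it. Moreover, the steady state may be an unknown pure state $\psi$. An exact sampler must then return $\psi$ on every run, although no finite number of observations determines it. This paper shows that exact sampling is nevertheless possible with nearly $d^2$ mixing times, far fewer than the roughly $d^4$ parameters of a channel.

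Let $M_d$ be the space of complex $d\times d$ matrices, with $d\ge2$. A *channel* is a completely positive, trace-preserving map $\Phi:M_d\to M_d$. It is *ergodic* if exactly one state $\rho$ satisfies $\Phi\rho=\rho$. Our model is the quantum form of the active setting of [16]. An algorithm may apply $\Phi$ to any $d$-dimensional register, at the cost of one *call*, and all other quantum operations are free. It is an *exact sampler* if, for every ergodic $\Phi$, it halts with probability 1 and its output register has state $\rho$.

We measure the speed of mixing by
$$\kappa(\Phi)=\sup\left\{\frac{\|Y\|_1}{\|Y-\Phi Y\|_1}:\ Y=Y^\dagger\neq0,\ \operatorname{tr}Y=0\right\}.$$
This is at least $1/2$, and is finite exactly when $\Phi$ is ergodic. Let $T_{\rm mix}$ be the least $t$ such that $\|\Phi^tY\|_1\le\|Y\|_1/e$ for all such $Y$. Since $\|Y-\Phi^tY\|_1\le t\|Y-\Phi Y\|_1$, we have $\kappa\le2T_{\rm mix}$. Throughout, $\ell=\lceil\log_2(d+1)\rceil$, and implied constants are absolute.

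**Theorem 1** *For every $d$ there is an exact sampler whose expected number of calls on each ergodic channel $\Phi$ is $O(d^2\ell^4\kappa(\Phi))$.*

One subroutine diagnoses mixing, and can be used by itself.

**Theorem 2** *For every integer $u\ge1$ and every $0<\delta<1/2$ there is a test making $O(u\ell^3d(d\ell+\log(1/\delta)))$ calls. A channel with $\kappa\le u$ passes with probability at least $1-\delta$. A channel with $\kappa>256\ell^2u$ passes with probability at most $\delta$.*

Cycle-popping is *interruptible*: its output is independent of the number of steps it takes. This property is unattainable for channels, even when $d=2$ and the channel is known approximately.

**Theorem 3** *Consider a procedure that makes a bounded number of calls and then either fails or returns a register. Suppose that, for all $\Phi$ in some nonempty open set of channels, its output conditioned on success is a steady state of $\Phi$. Then it fails with probability 1 on every channel. In particular, no exact sampler is interruptible.*

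Finally we give lower bounds. The *Choi state* of a channel is the result of applying it to half of a maximally entangled state. Let $\Delta(X)=(\operatorname{tr}X)I/d$ and $\Phi_p=(1-p)\,\mathrm{id}+p\Delta$ for $0<p\le1$. Then $\kappa(\Phi_p)=1/p$, and $T_{\rm mix}$ has the same order.

**Theorem 4** *The expected number of calls made by an exact sampler is*

*(a) at least $\kappa(\Phi)/8$ on every ergodic $\Phi$;*

*(b) at least $d\kappa/2$ on $\Phi_p$;*

*(c) $\Omega(d^2\kappa)$ on $\Phi_p$, if $d$ is even and the sampler uses the channel only to make Choi states of its powers until it commits to a bound on the number of further calls.*

### 1.1. A Simple Example

Suppose that a qubit channel $\Phi(X)=\sum_aK_aXK_a^\dagger$ has a pure steady state $\psi$. Every $K_a$ is then upper triangular in a basis beginning with $\psi$. So every commutator $K_aK_b-K_bK_a$ has its range in $\mathbb C\psi$, whatever $\psi$ is. Cancellation achieves exactly what iteration achieves only in the limit.

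In section 3 we find a polynomial of degree $d^2-1$ that does this job in every dimension and for every rank. For a classical chain it lists the total weights of the spanning trees with each root. From it we build a procedure `Seed()` whose output is dominated by a known multiple of $\rho$. Section 4 shows that nearly $d^2$ mixing times give `Seed()` a constant chance of success, and section 5 proves Theorem 2. Running the channel on a seed then gives a state extremely close to $\rho$. Sections 6 and 7 cancel the remaining bias by an expensive procedure that is almost never run. Section 8 proves Theorems 3 and 4.

### 1.2. History of Exact Sampling from Unknown Dynamics

Asmussen, Glynn and Thorisson [2] proved that an unknown finite Markov chain can be sampled exactly. Aldous [1] gave an efficient approximate method and a lower bound, and Lovász and Winkler [12] gave an exact method with polynomial running time. Propp and Wilson [16] reduced the time to the order of the mean hitting time, which is $O(nT_{\rm mix})$. Interruptibility is due to Fill [4]. Crank and Fill [3] used polynomial identities to rule it out for a single passively observed trajectory.

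The closest quantum work we know is by Stilck França [17], who adapted the voter algorithm of [16] to Gibbs states. He assumes phase estimation for the Hamiltonian and a channel that preserves its eigenbasis, so that the transitions form an observable classical chain. Table 1 compares these results with ours.

| Algorithm | Applies to | Expected calls |
|---|---|---|
| voter-CFTP [16] | $n$-state chains | $O(n^2T_{\rm mix})$ |
| cycle-popping [16] | $n$-state chains | $O(nT_{\rm mix})$ |
| Stilck França [17] | eigenbasis-preserving channels, with phase estimation | $O(d^2\log d\cdot T_{\rm mix})$ for nondegenerate spectra |
| section 7 | all ergodic channels | $O(d^2\log^4d\cdot T_{\rm mix})$ |

Table 1: Exact samplers that are not told the mixing time.

Several of our devices have earlier sources.

- Correcting a cheap sampler by a rarely run expensive one is used by Göbel, Liu, Manurangsi and Pappik [6].
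- Preparing states with polynomial amplitudes is the subject of quantum-to-quantum Bernoulli factories [11], and section 6 is in the tradition of classical Bernoulli factories [10] [14].
- Normalizing by an inverse square root is familiar from quantum coding [9].
- Combining many incompatible tests is the quantum OR problem [7].
- Estimating a state through a random purification is taken from [15].

## 2. Conventions and Tools

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A *Gaussian* vector or matrix has independent standard complex normal entries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A procedure *prepares* $\sigma\ge0$ if it succeeds with probability $\operatorname{tr}\sigma$ and then returns the state $\sigma/\operatorname{tr}\sigma$. If it makes at most $N$ calls, then $\sigma(\Phi)$ is a polynomial in $\Phi$ of degree at most $N$. Write $\Phi\preceq\Phi'$ when $\Phi'-\Phi$ is completely positive. Expanding call by call shows that, for completely positive maps and $A\ge1$,
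$$\Phi\preceq A\Phi'\quad\Longrightarrow\quad\sigma(\Phi)\le A^N\sigma(\Phi').\tag{1}$$

The average $\Phi^{[t]}=(\Phi+\dots+\Phi^t)/t$ can be applied with at most $t$ calls. Telescoping gives, for traceless Hermitian $Y$,
$$\|\Phi^{[t]}Y\|_1\le\frac{2\kappa(\Phi)}t\|Y\|_1,\qquad \kappa(\Phi)\le t\,\kappa(\Phi^{[t]}).\tag{2}$$

Besides standard Gaussian estimates [19], we use three published tools.

**Random purification** [18] [5]. For each $n$, a fixed channel turns $n$ copies of any state on $\mathbb C^D$ into $x^{\otimes n}$, where $x\in\mathbb C^D\otimes\mathbb C^D$ is a uniformly random purification of that state.

**Pure-state estimation** [8]. There is a measurement on $x^{\otimes n}$, for unit $x\in\mathbb C^D$, whose outcome $\hat x$ has density proportional to $|\langle\hat x,x\rangle|^{2n}$ on the unit sphere. It satisfies $\mathbb E|\langle\hat x,x\rangle|^2=(n+1)/(n+D)$.

**A linear Bernoulli factory** [10]. Given a coin of unknown bias $b\le1/16$, one can flip a coin of bias $8b$ using at most 152 flips on average.

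The following lemma says that a procedure whose output is always dominated by the steady state must usually fail on a slow channel.

**Lemma 5** *Suppose a procedure makes at most $N\ge1$ calls, and prepares $\sigma\le B\rho$ on every ergodic channel, where $\rho$ is the steady state. Then $\operatorname{tr}\sigma(\Theta)\le4BN/\kappa(\Theta)$ for every channel $\Theta$.*

**Proof:** Write $\kappa=\kappa(\Theta)$, which may be infinite. Choose states $\alpha,\beta$ with orthogonal supports such that $Y=\alpha-\beta$ has $\|Y-\Theta Y\|_1=2/\kappa$. Put $p=1/(2N)$. The channel $X\mapsto(1-p)\Theta X+p(\operatorname{tr}X)\alpha$ is ergodic, with steady state $\rho_\alpha=p\sum_{j\ge0}(1-p)^j\Theta^j\alpha$. By (1), $\sigma(\Theta)\le2B\rho_\alpha$, and likewise $\sigma(\Theta)\le2B\rho_\beta$.

Since $\|\Theta^jY-Y\|_1\le2j/\kappa$, we have $\|\rho_\alpha-\rho_\beta-Y\|_1\le4N/\kappa$. If $P$ projects onto the support of $\alpha$, it follows that $\operatorname{tr}(I-P)\rho_\alpha+\operatorname{tr}P\rho_\beta\le2N/\kappa$. Now use $\operatorname{tr}\sigma=\operatorname{tr}(I-P)\sigma+\operatorname{tr}P\sigma$. □

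## 3. The Seed Algorithm

Call a channel *fast* if it shrinks the trace norm of every traceless Hermitian matrix by a factor of at least 2. This section and the next prove the following.

**Theorem 6** *There is a procedure* `Seed()` *making at most $N_1=O(d^2\ell^4)$ calls, and there are numbers $B=e^{O(d\ell)}$ and $c_0>0$, with $c_0$ absolute, such that the matrix $\sigma$ it prepares satisfies:*

1. *$\sigma\le B\rho$ for every channel and each of its steady states $\rho$;*
2. *$\operatorname{tr}\sigma\ge c_0$ for every fast channel.*

Given any linear map $\mathcal T:M_d\to M_d$, define the matrix $M$ by $\operatorname{tr}\mathcal T(X)=\operatorname{tr}(XM)$, and define the *Laplacian*
$$\mathcal L(X)=XM-\mathcal T(X).$$
Every value of $\mathcal L$ is traceless, so $\det\mathcal L=0$. Hence its adjugate has the form
$$(\operatorname{adj}\mathcal L)(X)=(\operatorname{tr}X)\,R(\mathcal T),$$
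where $R$ is a matrix-valued polynomial of degree $d^2-1$. Either $R=0$, or $R$ spans the kernel of $\mathcal L$. For a classical chain, the Matrix Tree Theorem says that $R$ is diagonal and that $R_{ii}$ is the weight of the trees rooted at $i$.

For a subspace $W\subseteq\mathbb C^d$, let $\mathcal I_W$ be the space of matrices with range in $W$.

**Lemma 7** *If $W\ne0$ and $\mathcal T$ maps $\mathcal I_W$ into itself, then $R(\mathcal T)\in\mathcal I_W$.*

**Proof:** $\mathcal L$ maps $\mathcal I_W$ into the traceless part of $\mathcal I_W$, which is a proper subspace. So $\mathcal I_W$ contains a nonzero element of $\ker\mathcal L$. If $R\neq0$, that element is a multiple of $R$. □

We multiply $R$ by a scalar that will cancel the fluctuations of $\det M$. Put $m=2\ell+1$, so that $2^m\ge2d^2$, and set
$$Q=\sum_{i=0}^{m-1}(I-M)^i,\qquad F(\mathcal T)=(\det Q)^d\,R(\mathcal T).$$
Then $F$ has degree less than $md^2$. Let $F_h$ be its homogeneous part of degree $h$. Applying Lemma 7 to the scalar multiples of $\mathcal T$ shows that the lemma holds for each $F_h$ in place of $R$.

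Next we turn $F$ into an operator. Let $\nu=C_1d^2\ell^3$, where $C_1$ is a large integer constant, and let $N=\nu+md^2$. Fix a known state $\omega\ge I/(2d)$, and regard $\omega^{1/2}$ as a unit vector in $M_d\cong\mathbb C^d\otimes\mathbb C^d$. Apply a channel $\Psi$ to the first half of each of $N$ copies of this vector, and purify the results at random. This produces $x^{\otimes N}$, where
$$x=(K_a\omega^{1/2})_{a=1}^{d^2}\in\mathcal H:=M_d\otimes\mathbb C^{d^2}$$
and $K=(K_a)$ is some Kraus family for $\Psi$.

For $y,z\in\mathcal H$ let $\mathcal T_{y,z}(X)=\sum_ay_a\omega^{-1/2}X\omega^{-1/2}z_a^\dagger$, so that $\mathcal T_{x,x}=\Psi$. Define a linear map $L:\operatorname{Sym}^N\mathcal H\to M_d\otimes\operatorname{Sym}^N\mathcal H$ by
$$\langle z^{\otimes N}|L|y^{\otimes N}\rangle=\sum_hF_h(\mathcal T_{y,z})\,\langle z,y\rangle^{N-h}.\tag{3}$$
This is legitimate because the right side is a polynomial, homogeneous of degree $N$ in $y$ and in $\bar z$.

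View the target of $L$ as $\mathbb C^d\otimes\mathcal J$, where the first factor is the row index and $\mathcal J$ is everything else. In an eigenbasis $e_i$ of $\omega$, with eigenvalues $\omega_i$, write $L=\sum_ie_i\otimes L_i$. Put
$$\Omega=\frac1dI+\sum_i\frac{L_iL_i^\dagger}{\omega_i},\qquad \widetilde L=(I\otimes\Omega^{-1/2})L.$$
For $f=\sum_ie_i\otimes f_i$, Cauchy–Schwarz and $\sum_i\omega_i=1$ give
$$\|L^\dagger f\|^2\le\sum_i\|L_i^\dagger f_i\|^2/\omega_i\le\langle f,(I\otimes\Omega)f\rangle.$$
So $\widetilde L$ is a contraction, and can be applied as the successful branch of a measurement. Figure 1 gives the procedure.

```
Seed(Θ):
   Ψ ← Θ^r
   purify 8d² copies of Ψ(I/d), and estimate the purification as x̂ ∈ M_d
   ω ← (x̂ x̂† + I/d)/2
   make x^{⊗N} from Ψ and ω
   try to apply L̃; if this fails, return Failure
   discard J and return the remaining register
```

Figure 1: The seed procedure. The exponent $r=O(\ell)$ is chosen in section 4.

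The number of calls is $N_1=r(8d^2+N)=O(d^2\ell^4)$.

For any tuple $K=(K_a)$, let $v(K)=\widetilde L(K\omega^{1/2})^{\otimes N}$. This polynomial has two properties:

- $\|v(K)\|\le\|K\|^N$, where $K$ is regarded as a map $\mathbb C^d\to\mathbb C^d\otimes\mathbb C^{d^2}$.
- If all the $K_a$ preserve $W\neq0$, then $v(K)\in W\otimes\mathcal J$. This follows from (3) and Lemma 7, since $\Omega$ acts only on $\mathcal J$.

These two properties imply part 1 of Theorem 6.

**Lemma 8** *If $K$ is a Kraus family for a channel with steady state $\rho$, then $\operatorname{tr}_{\mathcal J}|v(K)\rangle\langle v(K)|\le(2dN)^{2d}\rho$.*

**Proof:** Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and write $v=\sum_pe_p\otimes v_p$. Let $k_{ij}\in\mathbb C^{d^2}$ list the $(i,j)$ entries of the $K_a$. Stationarity gives $\lambda_j\|k_{ij}\|^2\le\lambda_i$. In particular the support of $\rho$ is invariant, so $v_p=0$ when $\lambda_p=0$.

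Fix $p$ with $\lambda_p>0$, and put $A=2dN$. Let $H$ be the set of $h<p$ for which $r_h:=A^{-1}\sqrt{\lambda_h/\lambda_{h+1}}$ exceeds 1. For $t\in\mathbb C^H$, define $K(t)$ by multiplying $k_{ij}$ by the product of those $t_h$ with $j\le h<i$. If $t_h=0$, then $K(t)$ preserves the span of $e_1,\dots,e_h$, so $v_p(K(t))=0$. Thus $v_p(K(t))$ is divisible by $\prod_{h\in H}t_h$.

On the polydisc $|t_h|\le r_h$, every entry that depends on $t$ has norm at most $1/A$, because the ratios of eigenvalues telescope. Hence $\|K(t)-K\|\le2d/A=1/N$, and $\|v(K(t))\|\le e$. The maximum principle for $v_p(K(t))/\prod t_h$ gives
$$\|v_p(K)\|\le e\prod_{h\in H}r_h^{-1}\le eA^{p-1}\sqrt{\lambda_p/\lambda_1}.$$
Since $\lambda_1\ge1/d$, summing over the support of $\rho$ gives $\sum_p\|v_p\|^2/\lambda_p\le e^2d^2A^{2d-2}\le A^{2d}$. The left side is the trace of the positive matrix $\rho^{-1/2}(\operatorname{tr}_{\mathcal J}|v\rangle\langle v|)\rho^{-1/2}$, so it bounds the norm of that matrix. □

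Averaging over $\omega$ and the purification proves part 1, with $B=(2dN)^{2d}$.

## 4. Analysis of the Seed Algorithm

If $\Theta$ is fast, with steady state $\rho$, then $\Theta^r$ is within $Cd^22^{-r}$ in diamond norm of
$$\Psi_0(X)=(\operatorname{tr}X)\rho.$$
`Seed()` uses $\Theta^r$ only $O(d^2\ell^3)$ times. So, with $r$ a large multiple of $\ell$, it suffices to prove a constant lower bound on the success probability when $\Psi=\Psi_0$. We assume this from now on.

**Lemma 9** *With probability at least $1/2$, $\operatorname{tr}(\rho\,\omega^{-1}\rho)\le C$.*

**Proof:** Let $x_0\in M_d$ be the purification being estimated, so $x_0x_0^\dagger=\rho$. Write $\hat x=ax_0+u$ with $u\perp x_0$. Then $\mathbb E\|u\|_F^2\le1/9$, and the direction of $u$ is uniform in $x_0^\perp$.

A Gaussian $d\times d$ matrix has expected operator norm at most $3\sqrt d$. By Jensen's inequality, so does its projection onto $x_0^\perp$. That projection has expected Frobenius norm at least $d/2$, and its length is independent of its direction. Hence $\mathbb E(\|u\|/\|u\|_F)\le6/\sqrt d$.

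By Markov's inequality, with probability at least $1/2$ we have both $|a|^2\ge1/2$ and $\|u\|\le24/\sqrt d$. Then $\rho\le4\hat x\hat x^\dagger+4uu^\dagger\le C\omega$. This gives $\rho^{1/2}\omega^{-1}\rho^{1/2}\le CI$, and the lemma follows. □

Fix such an $\omega$, and fix $x$. Let $\Gamma:M_d\to M_d$ be a Gaussian $d^2\times d^2$ matrix, and put
$$\mathcal G(X)=\nu^{-1/2}\,\Gamma(\omega^{-1/2}X)\,\rho^{1/2}.$$

**Lemma 10** $\ \|\widetilde Lx^{\otimes N}\|^2\ge\left(1+\mathbb E\|\omega^{-1/2}F(\Psi_0+\mathcal G)\|_F^2\right)^{-1}.$

**Proof:** Let $f=I\otimes x^{\otimes N}\in M_d\otimes\operatorname{Sym}^N\mathcal H$. For $\mathcal T=\Psi_0$ we have $M=Q=I$ and $R=\rho$, so $\langle f,Lx^{\otimes N}\rangle=\operatorname{tr}\rho=1$. By Cauchy–Schwarz, $\|\widetilde Lx^{\otimes N}\|^{-2}$ is at most
$$\langle f,(I\otimes\Omega)f\rangle=1+\sum_{i,j}\omega_i^{-1}\|\xi_{ij}\|^2,\qquad\text{where }\xi_{ij}=L^\dagger(e_ie_j^\dagger\otimes x^{\otimes N}).$$

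For any $\xi\in\operatorname{Sym}^N\mathcal H$, expand $\langle\xi,y^{\otimes N}\rangle=\sum_\alpha p_\alpha y^\alpha$ in orthonormal coordinates. Then $\|\xi\|^2=\sum_\alpha|p_\alpha|^2\alpha!/N!$. Take $x$ as the first coordinate vector. By (3), for $u\perp x$,
$$\langle\xi_{ij},(x+u)^{\otimes N}\rangle=F(\Psi_0+\mathcal T_{u,x})_{ij}.$$
A monomial $u^\beta$ in this polynomial has degree $h\le md^2$. Its weight in $\|\xi_{ij}\|^2$ is $\beta!(N-h)!/N!\le\beta!\,\nu^{-h}$.

Monomials in a Gaussian vector $g$ are orthogonal, and $\mathbb E|g^\beta|^2=\beta!$. Therefore
$$\|\xi_{ij}\|^2\le\mathbb E\,|F(\Psi_0+\nu^{-1/2}\mathcal T_{g,x})_{ij}|^2$$
for $g$ Gaussian on $x^\perp$. Letting $g$ be Gaussian on all of $\mathcal H$ only adds nonnegative terms.

The law of $g$ is invariant under unitaries on the Kraus index. So we may take the Kraus operators of $\Psi_0$ to be $\rho^{1/2}e_se_j^\dagger$. Then
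$$\mathcal T_{g,x}(X)=\sum_{s,j}g_{sj}\,\omega^{-1/2}X\,e_je_s^\dagger\rho^{1/2},$$
where the $g_{sj}$ are independent Gaussian matrices. This has the law of $\nu^{1/2}\mathcal G$. □

The next lemma completes the proof of Theorem 6.

**Lemma 11** *If $C_1$ is large enough, then $\mathbb E\|\omega^{-1/2}F(\Psi_0+\mathcal G)\|_F^2\le C$.*

**Proof:** We first bound the expectation conditioned on $M$, and then average over $M$.

*Reduction to a determinant.* Let $\Pi$ be the orthogonal projection of $M_d$ onto the unit vector $\rho^{1/2}$. We have $\Pi\Gamma(Y)=\operatorname{tr}(\gamma Y)\rho^{1/2}$, where $\gamma$ is a Gaussian $d\times d$ matrix independent of $\Gamma_1=(1-\Pi)\Gamma$. For $\mathcal T=\Psi_0+\mathcal G$ this gives
$$M=I+E,\qquad E=\nu^{-1/2}\gamma\,\omega^{-1/2},$$
$$\mathcal T(X)=\operatorname{tr}(XM)\rho+\nu^{-1/2}\Gamma_1(\omega^{-1/2}X)\rho^{1/2}.$$

Let $\gamma'$ be an independent copy of $\gamma$, and let $\varphi(X)=\operatorname{tr}(XM)-\operatorname{tr}(\gamma'\omega^{-1/2}X)$. The map $\mathcal A(X)=\mathcal L(X)+\varphi(X)\rho$ is a rank-one perturbation of $\mathcal L$, so $\det\mathcal A=\varphi(R)$. Consequently
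$$\|\omega^{-1/2}R\|_F^2\le\mathbb E_{\gamma'}|\det\mathcal A|^2.$$

Let $\Gamma'$ be $\Gamma$ with $\gamma$ replaced by $\gamma'$; it is Gaussian and independent of $M$. With $\mathcal S=\Pi+\nu^{-1/2}(1-\Pi)$, we have
$$\mathcal A(X)=XM-(\mathcal S\Gamma')(\omega^{-1/2}X)\,\rho^{1/2}.$$
Since $M$ is almost surely invertible,
$$\det\mathcal A=(\det M)^d\det(1-\Gamma'\mathcal W\mathcal S),\qquad\text{where }\mathcal W(Y)=\omega^{-1/2}Y\rho^{1/2}M^{-1}.$$

For any fixed matrix $\mathcal V$,
$$\mathbb E|\det(1-\Gamma'\mathcal V)|^2=\int_0^\infty e^{-u}\det(1+u\mathcal V\mathcal V^\dagger)\,du.$$
To see this, use unitary invariance to make $\mathcal V$ diagonal, and expand in principal minors. Distinct principal minors of $\Gamma'$ are orthogonal, and one of size $k$ has mean square $k!=\int_0^\infty e^{-u}u^k\,du$.

Thus the conditional expectation of $\|\omega^{-1/2}F\|_F^2$ given $M$ is at most
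$$J(M)=|\det MQ|^{2d}\int_0^\infty e^{-u}\det\!\left(1+\frac u\nu\mathcal W\mathcal W^\dagger+u\mathcal W\Pi\mathcal W^\dagger\right)du.\tag{4}$$
Note that $MQ=I-(-E)^m$.

*The case $\|E\|\le1/2$.* The prefactor in (4) is at most $(1+2^{-m})^{2d^2}\le e$. We have $\|M^{-1}\|\le2$ and $\operatorname{tr}\omega^{-1}\le2d^2$, so $\operatorname{tr}\mathcal W\mathcal W^\dagger\le8d^2$. The operator $\mathcal W\Pi\mathcal W^\dagger$ has rank one, and its trace is $\|\omega^{-1/2}\rho M^{-1}\|_F^2\le C$ by Lemma 9. For $\nu\ge16d^2$, the determinant in the integral is therefore at most $e^{u/2}(1+Cu)$. Hence $J(M)\le C$.

*The case $s:=\|E\|>1/2$.* Put $\varepsilon=2d/\nu$. Since $\mathcal W\Pi\mathcal W^\dagger\le\mathcal W\mathcal W^\dagger$, deleting the rank-one term from (4) changes the determinant by a factor of at most $1+\nu$. Using $\omega^{-1}\le2dI$, we get
$$J(M)\le(1+\nu)\int_0^\infty e^{-u}(\det S_u)^d\,du,\qquad S_u=Q^\dagger(M^\dagger M+u\varepsilon\rho)Q.$$

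Let $j\ge1$ be the number of singular values of $E$ above $1/2$. Write $E=E_0+E_1$, with $\|E_0\|\le1/2$ and $\operatorname{rank}E_1=j$. The subspace $\mathcal K=\bigcap_{i=0}^{m-1}\ker(E_1E_0^i)$ has codimension $h\le\min(jm,d)$, and $E^i$ agrees with $E_0^i$ on $\mathcal K$ for $i\le m$.

So on $\mathcal K$ the maps $MQ$ and $Q$ have norms at most $1+2^{-m}$ and $2$. The compression of $S_u$ to $\mathcal K$ therefore has determinant at most $(1+2^{-m})^{2d}e^{4u\varepsilon}$. On the whole space, $\|S_u\|\le(1+s)^{2m}(1+u)$. Fischer's determinant inequality gives
$$(\det S_u)^d\le e\cdot e^{u/2}(1+s)^{2mdh}(1+u)^{dh}.$$

Now $\int_0^\infty e^{-u/2}(1+u)^{dh}\,du\le4(2d^2)^{dh}\le4\cdot2^{mdh}$. Also $j\log(1+s)\le j\log(1+d)+s$, because $j\le d$. Therefore
$$J(M)\le C\nu\exp\!\big(Cd\ell^3(j+s^2)\big).\tag{5}$$

Let $D$ be the Frobenius distance from $\gamma$ to the operator-norm ball of radius $6\sqrt d$. It is a 1-Lipschitz function of $\gamma$ that vanishes with probability at least $1/2$. Gaussian concentration gives $\Pr[D\ge a]\le e^{-a^2}$ for $a>0$.

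Each singular value of $E$ is at most $\sqrt\varepsilon$ times the corresponding one of $\gamma$. For large $C_1$ we have $6\sqrt{d\varepsilon}\le1/4$. So a singular value $s_i>1/2$ of $E$ contributes at least $s_i^2/(4\varepsilon)$ to $D^2$. In the present case it follows that $j+s^2\le20\varepsilon D^2$ and $D^2\ge1/(16\varepsilon)$.

For large $C_1$, the exponent in (5) is thus at most $D^2/2$. This case contributes at most
$$C\nu\,\mathbb E\big[e^{D^2/2};\ D^2\ge\nu/(32d)\big]\le C\nu e^{-\nu/(64d)}$$
to $\mathbb EJ(M)$. This is bounded, since $d\le\sqrt\nu$. □

## 5. Diagnosing Mixing

Our test checks only transitions from a subspace into subspaces of at most twice its dimension. For a channel $\Lambda$ and projections $P,P'$ with $\operatorname{rank}P=k\ge1$ and $\operatorname{rank}P'\le2k$, put
$$D(P,P')=\operatorname{tr}P'\Lambda(P/k)-\operatorname{tr}P'\Lambda(I/d).$$
Let $\eta=1/(4\ell)$.

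**Lemma 12** *If $|D(P,P')|\le\eta$ for all such pairs, then $\kappa(\Lambda)\le4\ell$.*

**Proof:** Let $Y=\alpha-\beta$, where $\alpha,\beta$ are states with orthogonal supports, and let $\theta=\|Y-\Lambda Y\|_1$. Write $\alpha=\sum_ja_jP_j/j$, where $P_j$ projects onto the top $j$ eigenvectors of $\alpha$ and the $a_j\ge0$ sum to 1. Put $a(k)=\sum_{j\le k}a_j$. Define $b(k)$ from $\beta$ in the same way, and let $\mu(k)=\max(a(k),b(k))$.

Fix $k\ge0$. Let $P'$ project onto the top $\min(2k+1,\operatorname{rank}\alpha)$ eigenvectors of $\alpha$, and let $z=\operatorname{tr}P'\Lambda(I/d)\in[0,1]$. Then $\operatorname{tr}P'Y\ge a(2k+1)$. The hypothesis applies to every piece of $\alpha$ or $\beta$ of rank above $k$, so
$$\operatorname{tr}P'\Lambda Y\le a(k)+(1-a(k))z-(1-b(k))z+2\eta\le\mu(k)+2\eta.$$
Hence $a(2k+1)\le\mu(k)+2\eta+\theta$, and the same bound holds for $b(2k+1)$.

We have $\mu(0)=0$ and $\mu(2^\ell-1)=1$. So $1\le\ell(2\eta+\theta)$, which gives $\theta\ge1/(2\ell)$. As $\|Y\|_1=2$, the lemma follows. □

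**Proof of Theorem 2:** Let $\Theta$ be the given channel, and put $\Lambda=\Theta^{[64u\ell]}$. If $\kappa(\Theta)\le u$, then (2) gives $|D|\le\eta/8$ for all pairs. If $\kappa(\Theta)>256\ell^2u$, then (2) and Lemma 12 give a pair with $|D|>\eta$.

For each rank, fix an $\eta/6$-net of projections in operator norm. Moving a pair to the net changes $D$ by at most $\eta/2$. By the volume bound for isometries $\mathbb C^k\to\mathbb C^d$, the nets can be chosen with $e^{O(kd\ell)}$ pairs having $\operatorname{rank}P=k$.

Take $n$ copies of the Choi state of $\Lambda$. For one pair $f=(P,P')$, we could measure $P'$ on each output and $P^{\mathsf T}$ on each reference. The latter outcome has probability $k/d$ and leaves the output in state $\Lambda(P/k)$. By Chernoff bounds, the observed frequencies estimate $D$ to within $\eta/8$, except with probability $Ce^{-c\eta^2nk/d}$.

Let $\Pi_f$ be the projection onto the outcomes for which the estimate exceeds $\eta/4$ in absolute value. Choose $n=O(\ell^2d(d\ell+\log(1/\delta)))$ so that the exceptional probabilities, summed over the net, total at most $\delta^2/2$. The test is the two-outcome measurement whose passing effect is
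$$A=\Big(I+\frac2\delta\sum_f\Pi_f\Big)^{-1}.$$

If $\kappa(\Theta)\le u$, the inequality $A\ge I-(2/\delta)\sum_f\Pi_f$ shows that the test passes with probability at least $1-\delta$. If $\kappa(\Theta)>256\ell^2u$, some net pair $f$ has $|D|>\eta/2$. Inversion reverses the operator order, so $A\le(I-\Pi_f)+(\delta/2)I$, and the test passes with probability at most $\delta$. It makes at most $64u\ell n$ calls. □

We call this procedure `Test(`$u,\delta$`)`.

## 6. Subtracting States and Amplifying Small Polynomials

To remove bias we must subtract one unknown state from another, at a cost that does not depend on their small eigenvalues. A *source* for $(\alpha,\beta)$ is a procedure that prepares $\alpha$ with label 1, prepares $\beta$ with label 2, and otherwise fails.

**Lemma 13** *For each $n\ge1$ there are a number $G_n\le(51n)^n$ and a procedure with the following property. Given a source on $\mathbb C^n$ with $\beta\le32^{-n}\alpha$, it prepares $(\alpha-\beta)/G_n$, using the source $O(2^n)$ times on average.*

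**Proof:** First run the source once, and fail if it fails. From then on, repeat each use of the source until it succeeds. If $p=\operatorname{tr}(\alpha+\beta)$, the first step multiplies both the prepared matrix and the expected later cost by $p$, and the repetition divides both by $p$. So at the price of one use we may assume $p=1$.

Put $\tau=\alpha+\beta$ and $b=\operatorname{tr}\beta\le1/32$. Let $S$ be the swap on $\mathbb C^n\otimes\mathbb C^n$, and define
$$U=\operatorname{tr}_2\big[(1+S)(\tau\otimes\tau)(1+S)\big]=2\tau+2\tau^2,$$
$$V=\operatorname{tr}_2\big[(2-S)(\tau\otimes\beta)(2-S)\big]=4b\tau+\beta-2(\tau\beta+\beta\tau).$$
For each basis vector $e$, define
$$\alpha_e=\tfrac1{256}\langle e|_2(1-S)(\tau\otimes\tau)(1-S)|e\rangle_2,\qquad \beta_e=\tfrac18\langle e|_2(1-S)(\tau\otimes\beta)(1-S)|e\rangle_2.$$
By antisymmetry these are supported on $e^\perp$, and $\beta_e\le32^{-(n-1)}\alpha_e$. Their sums over $e$ are $(\tau-\tau^2)/128$ and $(b\tau+\beta-\tau\beta-\beta\tau)/8$. Direct substitution gives
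$$\alpha-\beta=\tau-2\beta=18\cdot\frac V9+\frac12\cdot\frac U4+\frac12(1-8b)\tau+32\sum_e(\alpha_e-\beta_e).\tag{6}$$

Two uses of the source prepare $V/9$ or $U/4$, since $(2-S)/3$ and $(1+S)/2$ are contractions. The linear Bernoulli factory prepares $(1-8b)\tau$ with at most 153 uses on average.

Two uses also give a source for $(\alpha_e,\beta_e)$. Choose a label by a fair coin and make $\tau\otimes\tau$ or $\tau\otimes\beta$ accordingly. Project onto the antisymmetric subspace, and project the second register onto $e$. For label 1, keep the result with probability $1/32$. By induction we can then prepare $(\alpha_e-\beta_e)/G_{n-1}$.

Now choose one term of (6) with probability proportional to its coefficient. This prepares $(\alpha-\beta)/G_n$ with $G_n=19+32nG_{n-1}$. For $n=1$ the last sum vanishes, and $G_1=19$. The expected number of uses satisfies $T_n\le1+\max(153,2T_{n-1})$. □

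We also need to turn a very small polynomial into a coin, at a cost that does not depend on how small it is.

**Lemma 14** *Let $f$ be a known real polynomial of degree at most $n$ in a channel, with $|f|\le\delta$ on all channels. With $O(n^2d^5)$ calls to $\Theta$ one can generate a random sign with mean $f(\Theta)/(2\delta)$.*

**Proof:** Let $\mathcal X$ be the manifold of isometries $K:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^{d^2}$, on which $U(d^3)$ acts transitively. On $\mathcal X$, the function $f$ belongs to the space of phase-invariant polynomials of degree at most $n$ in each of $K$ and $\bar K$. Let $\mathcal F$ be the sum of the isotypic components of $L^2(\mathcal X)$ that meet this space. By the Peter–Weyl theorem, $\mathcal F$ is a finite-dimensional space of smooth phase-invariant functions.

Let $h\in\mathcal F$ and let $H$ be Hermitian. Then $s\mapsto h(e^{isH}K)$ is an exponential sum with frequencies at most $2n\|H\|$ in absolute value. By Bernstein's inequality, its derivative is at most $2n\|H\|\,\|h\|_\infty$.

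Every tangent vector $\dot K$ equals $iHK$ with $\|H\|\le3\|\dot K\|$: take $iH=\dot KK^\dagger-K\dot K^\dagger-KK^\dagger\dot KK^\dagger$. Nearby isometries are joined by the polar parts of the segment between them, a path of comparable length. Hence
$$|h(K)-h(K')|\le Cn\|K-K'\|_F\,\|h\|_\infty.$$

From $n'$ copies of the unit vector $K/\sqrt d$, obtain a pure-state estimate, and let $\hat K$ be its polar part. The polar part is the nearest isometry, so up to a phase $\mathbb E\|\hat K-K\|_F\le C\sqrt{d^5/n'}$.

The operator $\mathcal Bh(K)=\mathbb E\,h(\hat K)$ commutes with $U(d^3)$, so it preserves $\mathcal F$. For a suitable $n'=O(n^2d^5)$, it is within $1/2$ of the identity on $\mathcal F$ in the supremum norm. Thus $h=\mathcal B^{-1}f$ is real and $|h|\le2\delta$.

Return a sign with mean $h(\hat K)/(2\delta)$. Random purification of Choi states supplies the copies of $K/\sqrt d$, for some Kraus family $K$ of $\Theta$. □

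## 7. The Exact Sampling Algorithm

Let $\delta=e^{-C_2d\ell}$, where $C_2$ is a large constant fixed below. With $B$ as in Theorem 6, set
$$k=2d^2+\lceil\log(1/\delta)\rceil,\qquad \varepsilon=32^{-d}/B,\qquad w=2\delta d^2/\varepsilon,$$
$$u_1=512\ell^2,\qquad u_2=256\ell^2u_1.$$
For large $C_2$ we have $w\le1$. Choose a constant $n_0$ with $(1-c_0^2/4)^{n_0}\le1/4$. Figure 2 gives the algorithm; `Repair()` is constructed in Lemma 15.

```
SteadyState():
   for t ← 1, 2, 4, 8, ...
      repeat n₀ times
         result ← Attempt(Φ^[t])
         if result ≠ Failure then return result

Attempt(Θ):
   Λ ← Θ^[16u₂]
   if Seed(Θ) fails then return Failure     (its output is discarded)
   with probability 1/2:
      if Θ does not pass Test(2, δ) then return Failure
      register ← Seed(Θ); if this fails, return Failure
      apply Λ to register k times, and return it
   otherwise:
      with probability w, return Repair(Θ)
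      return Failure
```

Figure 2: The exact sampler.

Fix a channel $\Theta$ with a steady state $\rho$. Let $\sigma$ be the matrix prepared by `Seed()`, let $s=\operatorname{tr}\sigma$, and let $q$ be the probability of passing `Test(`$2,\delta$`)`. The first branch of `Attempt()` prepares $q\Lambda^k\sigma$.

**Lemma 15** *There is a procedure* `Repair()` *which, given $\Theta$ and independent copies of $\rho$, returns the state*
$$\rho+\frac qw\big(s\rho-\Lambda^k\sigma\big).$$
*On average it uses $e^{O(d\ell)}$ copies of $\rho$, and makes $e^{O(d\ell)}+\operatorname{poly}(d,\log(1/\delta))$ calls. The implied constants do not depend on $C_2$.*

**Proof:** Put $Y=s\rho-\sigma$, which is traceless and Hermitian. We first write $q\Lambda^kY$ as a combination of $d^2$ terms with uniformly small coefficients.

Let $D=d^2-1$, and let $\chi$ be the characteristic polynomial of $\Lambda$ on traceless Hermitian matrices. Let $\sum_{j<D}a_jz^j$ be the remainder of $z^k$ modulo $\chi$. Each $a_j$ is a real polynomial in $\Lambda$ of degree at most $k$, and $\Lambda^kY=\sum_{j<D}a_j\Lambda^jY$ by Cayley–Hamilton.

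If the roots of $\chi$ have modulus at most $\lambda$, Newton's interpolation formula gives
$$\sum_j|a_j|\le\sum_{i<D}\binom ki\lambda^{k-i}(1+\lambda)^i.$$
For every channel we may take $\lambda=1$, and the sum is at most $3^k$. If $\kappa(\Theta)\le u_2$, then (2) lets us take $\lambda=1/8$, and the sum is at most $4^{-k}9^D\le\delta$.

Let $q'$ be the probability that $\Theta$ passes `Test(`$u_1,3^{-k}\delta$`)`. Put $f_j=qq'a_j$ for $j<D$, and $f_k=q(1-q')$. Summing over these $d^2$ indices,
$$q\Lambda^kY=\sum_jf_j\Lambda^jY.\tag{7}$$
Each $f_j$ is a polynomial in $\Theta$ of degree $\operatorname{poly}(d,\log(1/\delta))$. Moreover $|f_j|\le\delta$ on every channel:

- For $j<D$, either $\kappa\le u_2$ and $|a_j|\le\delta$, or $\kappa>u_2$ and $q'\le3^{-k}\delta$.
- For $j=k$, either $\kappa\le u_1$ and $1-q'\le\delta$, or $\kappa>u_1$ and $q\le\delta$.

Next we show how to make the states $\rho\pm\varepsilon Y$. We can prepare $s\rho$ by running `Seed()` and replacing its output by a copy of $\rho$. So we have sources for the pairs
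$$\Big(\frac{\rho+\varepsilon s\rho}3,\ \frac{\varepsilon\sigma}3\Big)\qquad\text{and}\qquad\Big(\frac{\rho+\varepsilon\sigma}3,\ \frac{\varepsilon s\rho}3\Big).$$
Both satisfy the hypothesis of Lemma 13, since $\sigma\le B\rho$. Their differences are $(\rho\pm\varepsilon Y)/3$. Repeating the procedure of that lemma until it succeeds returns $\rho\pm\varepsilon Y$, after $O(2^dG_d)=e^{O(d\ell)}$ uses of the source on average.

`Repair()` picks one of the $d^2$ indices $j$ uniformly, and uses Lemma 14 to draw a sign $\zeta$ with mean $f_j/(2\delta)$. It then makes $\rho+\zeta\varepsilon Y$ and applies $\Lambda^j$. By (7) its output is
$$\rho+\frac{\varepsilon}{2\delta d^2}\sum_jf_j\Lambda^jY=\rho+\frac qw\Lambda^kY.\qquad\square$$

In the algorithm, `Repair()` gets its copies of $\rho$ from recursive calls to `SteadyState()`, ignoring their internal measurement records.

**Proof of Theorem 1:** Write $\kappa=\kappa(\Phi)$. Suppose at first that an ideal source supplies the copies of $\rho$. By Lemma 15, each call to `Attempt()` prepares
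$$\frac s2\Big(q\Lambda^k\sigma+w\rho+q(s\rho-\Lambda^k\sigma)\Big)=\frac s2(qs+w)\,\rho,$$
which is a multiple of $\rho$.

When $t\ge4\kappa$, the channel $\Phi^{[t]}$ is fast by (2), and so $\kappa(\Phi^{[t]})\le2$. Then $s\ge c_0$ and $q\ge1/2$, and an attempt succeeds with probability at least $c_0^2/4$. Thus the algorithm halts with probability 1 and returns $\rho$.

Once $t\ge4\kappa$, each further doubling happens with probability at most $1/4$. So the expected sum of $t$ over all attempts is $O(\kappa)$. Apart from `Repair()`, an attempt makes $O(d^2\ell^4)$ calls to $\Phi^{[t]}$. This covers the two seeds, the test, and the $k=O(d^2)$ applications of $\Lambda$.

For $t<4\kappa$, Lemma 5 and (2) give $s\le4BN_1t/\kappa$. These bounds sum to $O(BN_1)$, and the expected number of later attempts is $O(1)$. Hence `Repair()` is run with probability $O(wBN_1)=\delta e^{O(d\ell)}$.

Now fix $C_2$ large enough that two conditions hold: the expected number of ideal copies used is at most $1/2$, and $w$ times the expected number of calls in Lemma 15 is at most 1. The expected number of calls to $\Phi$ is then at most some $T=O(d^2\ell^4\kappa)$.

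It remains to remove the ideal source. Let $\mathsf A_n$ be the algorithm in which the source answers the recursive calls at depth $n$. By induction, $\mathsf A_n$ returns exactly $\rho$. The decision to start a recursive call precedes that call, so expected costs multiply. Hence on average $\mathsf A_n$ uses at most $2^{-n}$ ideal copies and at most $2T$ calls.

The true algorithm agrees with $\mathsf A_n$ until depth $n$ is first reached, and that event has probability at most $2^{-n}$. Let $n\to\infty$. The true algorithm halts with probability 1 and returns $\rho$, and by monotone convergence it makes at most $2T$ calls on average. □

## 8. Interruptibility and Lower Bounds

If two $n$-state chains have transition probabilities within a constant factor of each other, the tree formula shows that their steady states are within a factor depending only on that constant and $n$. Theorem 3 holds because the corresponding statement for channels is false.

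**Proof of Theorem 3:** Suppose the procedure makes at most $N$ calls and prepares $\sigma(\Phi)$. The polynomial identity $\Phi\sigma(\Phi)=\sigma(\Phi)$ holds on an open set of channels, so it holds for all channels.

For small $p>0$, put $\omega=(1-p)e_1e_1^\dagger+pI/d$ and $U=\exp(ip(e_1e_2^\dagger+e_2e_1^\dagger))$. Consider the ergodic channels
$$\Phi(X)=(1-p)UXU^\dagger+p(\operatorname{tr}X)\omega,\qquad\Phi'(X)=(1-p)X+p(\operatorname{tr}X)\omega.$$

Write $\operatorname{Ad}_VX=VXV^\dagger$. Comparing Choi matrices gives $\operatorname{Ad}_{V+V'}\preceq2\operatorname{Ad}_V+2\operatorname{Ad}_{V'}$ and $\operatorname{Ad}_V\preceq\|V\|_F^2\operatorname{tr}(\cdot)I$. We have $\|U-I\|_F^2\le2p^2$ and $p\omega\ge p^2I/d$. It follows that $\Phi\preceq A\Phi'$ and $\Phi'\preceq A\Phi$, with $A=4d+1$.

Suppose the procedure can succeed on some channel. Both $\Phi$ and $\Phi'$ dominate a positive multiple of that channel, so by (1) it succeeds on them with probabilities $a,a'>0$. The steady state of $\Phi'$ is $\omega$; let $\rho$ be that of $\Phi$. By (1), $a\rho\le A^Na'\omega$ and $a'\le A^Na$. Thus $\rho\le A^{2N}\omega$, uniformly in $p$.

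But $\omega_{22}=p/d\to0$ as $p\to0$, whereas
$$\rho_{22}\ge p\sum_{j\ge0}(1-p)^{j+1}\sin^2(jp)\ \longrightarrow\ \int_0^\infty e^{-x}\sin^2x\,dx=\frac25.$$
This is a contradiction.

An interruptible exact sampler, cut off after a sufficiently large fixed number of calls, would be a procedure of the excluded kind. □

**Proof of Theorem 4:** An exact sampler cut off after $N$ calls prepares some $\sigma\le\rho$. By Lemma 5, it halts within $N\ge1$ calls with probability at most $4N/\kappa$. It cannot halt without making a call, since its output would then be dominated by every state. Integrating the tail bound gives (a). We also see that an exact sampler never halts on a channel with $\kappa=\infty$.

For (b), implement $\Phi_p$ as follows. With probability $p$ a call is *active*: it measures the input in the standard basis and outputs a uniformly random basis vector. Say that it *touches* the two indices involved. Otherwise the call does nothing.

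The part of $\Phi_p$ that does not touch $j$ is dominated by a multiple of a channel preserving both $\mathbb Ce_j$ and $e_j^\perp$. Such a channel has $\kappa=\infty$. By (1), the sampler cannot halt until $j$ has been touched. So it needs at least $d/2$ active calls, and Wald's identity gives (b). This adapts the classical observation that an exact sampler must visit every state [12].

For (c), let $Z$ be a uniformly random traceless Hermitian unitary, and put
$$\Delta_Z(X)=\big((\operatorname{tr}X)I+(\operatorname{tr}ZX)Z\big)/d.$$
This is an idempotent channel that fixes $Z$. So on $(1-p)\,\mathrm{id}+p\Delta_Z$ the sampler never halts, and hence never commits.

The Choi state of the $j$th power of this channel is maximally entangled with probability $(1-p)^j$, and is otherwise $J_Z=(I+Z\otimes Z^{\mathsf T})/d^2$. For $\Phi_p$ the same holds with $J_0=I/d^2$ in place of $J_Z$. If $Z'$ is an independent copy of $Z$, then
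$$\big\|\mathbb EJ_Z^{\otimes n}-J_0^{\otimes n}\big\|_1^2\le d^{2n}\big\|\mathbb EJ_Z^{\otimes n}-J_0^{\otimes n}\big\|_F^2=\mathbb E\Big(1+\frac{(\operatorname{tr}ZZ')^2}{d^2}\Big)^n-1.$$

The variable $\operatorname{tr}ZZ'$ has mean zero and is a $2\sqrt d$-Lipschitz function of a Haar unitary. Concentration on the unitary group [13] gives $\Pr[|\operatorname{tr}ZZ'|>x]\le2e^{-cx^2}$. So the right side above is at most $1/4$ for $n=\lfloor c'd^2\rfloor$, with $c'>0$ a small constant.

On $\Phi_p$, therefore, with probability at least $3/4$ the sampler consumes more than $n$ copies of $J_0$ before committing. The expected number of copies consumed is at most $p$ times the expected number of calls, and (c) follows. □

## 9. Caveats and Comments

Theorem 1 bounds calls to the channel. We do not claim that $\widetilde L$, or the measurement in section 5, can be implemented with few gates. We also assume exact operations, including measurements with continuous outcomes.

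The output has state $\rho$ after averaging over the algorithm's internal outcomes, and independent runs give a tensor power of $\rho$. Discarding long runs can introduce bias, and Theorem 3 shows that no redesign avoids this. When $\rho$ is pure the issue does not arise, since every completed run returns $\rho$.

If the channel is not ergodic, Lemma 5 shows that `Seed()` always fails. A single successful seed is therefore a zero-error certificate that the steady state is unique.

## Open Problems

For unrestricted samplers, our bounds on the worst-case cost are $\Omega(d\kappa)$ and $O(d^2\kappa\log^4d)$. We expect the exponent 2 to be correct, but have proved this only for the samplers of Theorem 4(c), a class that does not contain our own. It would suffice to show that $\Delta$ and a random $\Delta_Z$ cannot be distinguished with $o(d^2)$ adaptive calls.

Cycle-popping runs within the mean hitting time, which can be much smaller than $nT_{\rm mix}$. Its natural quantum analogue is $\sum_\mu1/(1-\mu)$, summed over the eigenvalues of $\Phi$ on traceless matrices. Can that be achieved up to logarithmic factors?

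Finally, can the bound of Theorem 1 be met with a number of gates polynomial in $d$ and $\kappa$? And does the cost per copy fall when many copies are wanted?
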